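# Exact Recovery of Sample Covariances from Thresholded Debiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round method of Arroyo and Hou for sparse inverse covariance estimation, a machine with $n$ samples of $p$ variables transmits the $B$ most significant entries of its debiased graphical lasso. One motivation is to keep the samples confidential. We show that, in high dimensions, this message gives away the machine's entire sample covariance at the sharp threshold $B=np$. The proof shows that a Gaussian Gram matrix is determined by its largest entries once they slightly outnumber its degrees of freedom. At any fixed fraction of the threshold, an explicit formula still estimates a hidden coordinate of an individual sample consistently.

## 1. Introduction

Institutions that hold sensitive records often share estimates in place of data. Arroyo and Hou [1] proposed such a scheme for Gaussian graphical models. Each machine debiases its graphical lasso and sends as many significant entries as the channel allows. They showed that a bandwidth of order $p^{2-c}$, for some $c\in(0,1]$, suffices for model selection. They name confidentiality among their motivations, but do not analyze it.

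A short list of estimated edge weights seems to say little about individual records. However, once the true edges have been sent, the rest of the channel is filled with the largest noise entries. We ask when these entries determine the sample covariance from which they were computed.

The answer is that this happens as early as a dimension count permits. With $(1+\varepsilon)np$ entries, the hub can recover the sample covariance exactly, with high probability. With $(1-\varepsilon)np$ entries, every decoder fails almost surely. The main difficulty is that the observed positions are selected by the unknown matrix itself.

### 1.1. Related Work

Linear attacks on released statistics can trace individuals and reconstruct private attributes [2, 3]. Our Algorithm 2 is in this spirit. Exact recovery is instead a matrix completion problem. For uniformly sampled positions, $O(np\log^2p)$ entries suffice to complete an incoherent matrix of rank $n$ by convex optimization [4]. Completion has also been used to impute covariances before applying the graphical lasso [5].

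Less is known when the positions depend on the values. Liu et al. [6] treat Gaussian Gram matrices when all positive entries, about half of the matrix, are observed. Guarantees for localization from short distances [7] use a number of measurements per point that is exponential in the dimension. To our knowledge, no earlier result reaches the dimension count when only the largest entries are observed.

Uniqueness of a completion is a rigidity question [8]. The closest result is due to Peled and Peleg [9], who found the sharp rigidity threshold for graphs with *independent* edges in dimension $o(\sqrt p)$. Our graph is generated by the unknown points, and its dimension can be as large as $p/\log^3p$.

We borrow several ideas from this literature. Lemma 2 combines Connelly's tangent space argument [10] with an analogue of Jordán's theorem that rigidity in one dimension higher implies global rigidity [11]. Lemma 3 is a block version of rigid partitions [12], with blocks described by bipartite rigidity [13]. Lemma 4 follows [9] in combining the closure method of [14] with Villányi's random ordering [15]; see [16] for related bipartite results.

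### 1.2. Outline

Section 2 describes the message and two decoders. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Recovering the sample covariance by matrix completion

A machine holds $X\in\mathbb R^{n\times p}$, whose rows, called records, are independent $N(0,\Sigma)$ vectors. Put $\hat\Sigma=X^TX/n$ and $\Theta=\Sigma^{-1}$. Let $\mathcal S$ be the support of $\Theta$, including the diagonal, and let $d$ be the largest number of non-zeros in a row. We write $\|\cdot\|_\infty$ for the largest absolute entry, $|||\cdot|||_\infty$ for the largest absolute row sum, and $q(t)=\mathbb P(|N(0,1)|>t)$.

The machine computes the graphical lasso and its debiased version [17],

$$
\hat\Theta=\arg\min_{\theta\succ0}\big\{\operatorname{tr}(\theta\hat\Sigma)-\log\det\theta+\lambda\|\theta\|_{1,\mathrm{off}}\big\},
\qquad D=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta .
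$$

The *score* of an entry is $\sqrt n|D_{ij}|/\hat\sigma_{ij}$, where $\hat\sigma_{ij}^2=\hat\Theta_{ii}\hat\Theta_{jj}+\hat\Theta_{ij}^2$. As in [1], the *message* lists the positions and values $D_{ij}$ of the $B$ entries with the highest scores. We count each symmetric pair once and break ties in a fixed order.

The matrix $K=\hat\Theta\hat\Sigma\hat\Theta$ has rank $n$, and $D=-K$ outside the support of $\hat\Theta$. Thus the noise entries in the message are exact entries of a low-rank matrix. Algorithm 1 uses this observation. Its constant $c_{\min}$ is specified in Section 3.

> **Algorithm 1: Recovery of the sample covariance**
>
> **Input:** the message.
> 1. Let $\hat{\mathcal S}$ be the set of received positions with $|D_{ij}|>c_{\min}\lambda/2$.
> 2. Find $\tilde K\succeq0$ of rank at most $n$ that equals $-D$ at all other received positions.
> 3. Set $\tilde\Theta=(D+\tilde K)/2$ on $\hat{\mathcal S}$ and $\tilde\Theta=0$ elsewhere.
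>
> **Return** $\tilde\Theta^{-1}\tilde K\tilde\Theta^{-1}$.

A recipient who wants only one attribute of one record can avoid the completion step.

> **Algorithm 2: Estimation of a hidden coordinate**
>
> **Input:** a message with $B\ge\beta np$, and all coordinates of a record $x$ except $x_i$.
> 1. Compute $\hat{\mathcal S}$ as above, and define $t$ by $q(t)=\beta n/p$.
> 2. For each received $(i,j)\notin\hat{\mathcal S}$, set $f_j=\operatorname{sign}(D_{ij})\big(|D_{ij}|-t\sqrt{D_{ii}D_{jj}/n}\big)_+$.
>
> **Return** $\hat x_i=-D_{ii}^{-1}\Big(\beta^{-1}\sum_jf_jx_j+\sum_{j\ne i:\,(i,j)\in\hat{\mathcal S}}D_{ij}x_j\Big)$.

## 3. Theoretical results

We let $p\to\infty$ under the following assumptions, where $\Gamma=\Sigma\otimes\Sigma$ and the constants $\alpha\in(0,1]$ and $L$ are fixed.

- **(A1)** $\max_{e\notin\mathcal S}\|\Gamma_{e\mathcal S}(\Gamma_{\mathcal S\mathcal S})^{-1}\|_1\le1-\alpha$.
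- **(A2)** The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and both $|||\Sigma|||_\infty$ and $|||(\Gamma_{\mathcal S\mathcal S})^{-1}|||_\infty$ are at most $L$.
- **(A3)** $\lambda=c_\lambda\sqrt{\log p/n}$ and $\min_{\mathcal S}|\Theta_{ij}|\ge c_{\min}\lambda$, where first $c_\lambda$ and then $c_{\min}$ are chosen as sufficiently large constants.
- **(A4)** $d^2\log^8p\le n\le p/\log^3p$.

The first three are the model selection conditions of [1] for Gaussian data. The last specifies the high-dimensional regime.

Let $\xi_i=X\Theta e_i/\sqrt{\Theta_{ii}}$. These are standard Gaussian vectors in $\mathbb R^n$, and $\xi_i,\xi_j$ are independent when $(i,j)\notin\mathcal S$. Define

$$
g_{ij}=\langle\xi_i,\xi_j\rangle/\sqrt n,\qquad
G_t=\big\{\{i,j\}:(i,j)\notin\mathcal S,\ |g_{ij}|>t\big\}.
$$

The message contains the edges of this random geometric graph.

**Lemma 1.** *Assume (A1)–(A4). Fix $0<\beta_0<\beta$, and let $B\ge\beta np$ and $q(t)=2\beta_0n/p$. Put $\gamma=C_0d\log p/\sqrt n$ for a large constant $C_0$. With probability $1-O(p^{-2})$, the matrix $\hat\Theta$ has the sign pattern of $\Theta$, the message contains $\mathcal S\cup G_{t-\gamma}$, and $\hat{\mathcal S}=\mathcal S$.*

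Call a graph $G$ on $\{1,\dots,p\}$ *$r$-completable* if there is a $Y\in\mathbb R^{p\times r}$ of rank $r$ such that, for every $Z\in\mathbb R^{p\times r}$,

$$
YZ^T+ZY^T\text{ vanishes on }G\quad\Longrightarrow\quad YZ^T+ZY^T=0. \tag{1}
$$

The conclusion of (1) means that $Z=YA$ with $A$ skew-symmetric. So (1) says that the linear map $Z\mapsto(YZ^T+ZY^T)_G$ has the largest possible rank, $pr-\binom r2$. If this holds for one $Y$, it holds for almost every $Y$.

**Theorem 1.** *Assume (A4), fix $\varepsilon\in(0,1]$, and let $q(t)=(2+\varepsilon)n/p$. Each of the following holds with probability $1-O(p^{-2})$.*

1. *The graph $G_t$ is $(n+1)$-completable.*
2. *If $Y\in\mathbb R^{p\times n}$ has independent $N(0,1)$ entries, then $YY^T$ is determined, among positive semidefinite matrices of rank at most $n$, by its $\lceil(1+\varepsilon)np\rceil$ above-diagonal entries of largest absolute value.*

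Our main result transfers this to the debiased graphical lasso.

**Theorem 2.** *Assume (A1)–(A4) and fix $\varepsilon>0$.*

1. *If $B\ge(1+\varepsilon)np$, then with probability $1-O(p^{-2})$, step 2 of Algorithm 1 has a unique solution and the algorithm returns $\hat\Sigma$ exactly.*
2. *If $B<n(p-n)$, then every measurable function of the message equals the row space of $X$ with probability zero. In particular, it equals $\hat\Sigma$ with probability zero.*

Since $n(p-n)=(1-o(1))np$, the threshold is sharp. Above it, the hub learns the row space of $X$. It can then test whether a given record was used, with no error, because an independent record almost surely lies outside that space. It can also compute all $p$ coordinates of a record from any $n$ of them, because any $n$ columns of $X$ are almost surely linearly independent. With $M<p$ machines, this holds for all machines at once with probability $1-O(1/p)$.

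Staying a constant factor below the threshold does not protect individual records.

**Theorem 3.** *Assume (A1)–(A4), fix $\beta>0$, and let $B\ge\beta np$. For any given row $x$ of $X$ and any given coordinate $i$, Algorithm 2 satisfies*

$$
\hat x_i-x_i=O_{\mathbb P}\Big(1/\sqrt{\log(p/n)}\Big).
$$

*This remains true if the transmitted values are rounded to precision $\lambda^3$.*

For comparison, the best predictor of $x_i$ from $\Theta$ and the other coordinates has error variance $1/\Theta_{ii}\ge1/L$.

## 4. Discussion

For $c<1$, a bandwidth of $p^{2-c}$ is above the threshold whenever $n\le p^{1-c}/2$. The disclosure is caused by debiasing. The graphical lasso itself has at most $dp$ non-zero entries with high probability, far too few to determine the row space. The simulations of [1], with $B=10p$ and $n=100$, lie below the threshold.

Theorem 2 concerns the information in exact real values. We do not claim that the completion step runs in polynomial time or is stable under rounding, whereas Algorithm 2 has both properties. Efficient exact recovery at the threshold remains open, as does the regime where $n$ is proportional to $p$.

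## 5. Appendix

All thresholds $t$ below satisfy $t^2\sim2\log(p/n)\to\infty$ and $t\le\sqrt{2\log p}$. By (A4), $d\lambda\to0$ and $t\gamma\to0$. We repeatedly use

$$
q(t+s)=q(t)\big(1+O(t|s|)\big)\qquad\text{for } t|s|\le1. \tag{2}
$$

**Proof of Lemma 1.** Put $\Delta=\hat\Theta-\Theta$ and $W=\hat\Sigma-\Sigma$. We use the following result of [18, Theorem 1 and Corollary 1]. Under (A1) and (A2), if $c_\lambda$ is large and $n/(d^2\log p)\to\infty$, then with probability $1-O(p^{-2})$ the matrix $\hat\Theta$ vanishes outside $\mathcal S$ and $\|\Delta\|_\infty\le C(\alpha,L)\lambda$.

Bernstein's inequality gives, with the same probability,

$$
\|W\|_\infty,\ \|\Theta W\|_\infty,\ \|\Theta W\Theta\|_\infty=O(\lambda).
$$

Let $\mathcal E$ be the intersection of these events. On $\mathcal E$, the signs of $\hat\Theta$ are correct by (A3). Moreover, entrywise,

$$
D=\Theta-\Delta\Sigma\Delta-\hat\Theta W\hat\Theta=\Theta-\Theta W\Theta+O(d\lambda^2). \tag{3}
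$$

Hence $\|D-\Theta\|_\infty=O(\lambda)$. For large $c_{\min}$, the entries exceeding $c_{\min}\lambda/2$ in absolute value are exactly those in $\mathcal S$, and their scores exceed $\sqrt{2\log p}$.

Outside $\mathcal S$ we have $(\Theta W\Theta)_{ij}=g_{ij}\sqrt{\Theta_{ii}\Theta_{jj}/n}$. Therefore

$$
\big|\sqrt nD_{ij}/\sigma+g_{ij}\big|\le\gamma
\quad\text{for both }\sigma=\hat\sigma_{ij}\text{ and }\sigma=\sqrt{D_{ii}D_{jj}}. \tag{4}
$$

To count edges, condition on a vector $\xi_i$ with $\|\xi_i\|^2/n=1+O(\sqrt{\log p/n})$. The variables $g_{ij}$ with $(i,j)\notin\mathcal S$ are then $N(0,\|\xi_i\|^2/n)$. A greedy coloring of $\mathcal S$ splits them into at most $d$ groups of independent variables. Apply (2), and Bernstein's inequality within each group. For any given $s=t+O(\gamma)$, with probability $1-O(p^{-2})$, every degree of $G_s$ equals

$$
pq(t)\big(1+O(t\gamma)\big)+O\big(\sqrt{dn\log p}+d\log p\big)=2\beta_0n\big(1+O(t\gamma)\big). \tag{5}
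$$

By (4) and (5), at most $dp+|G_{t-3\gamma}|=(\beta_0+o(1))np<B$ entries have a score above $t-2\gamma$. All of them are sent, and they include $\mathcal S\cup G_{t-\gamma}$. ∎

**Lemma 2.** *Let $G$ be $(n+1)$-completable. For almost every $Y\in\mathbb R^{p\times n}$, any $Y'\in\mathbb R^{p\times n}$ with $(Y'Y'^T)_G=(YY^T)_G$ satisfies $Y'Y'^T=YY^T$.*

**Proof.** Let $\phi(Y)=(YY^T)_G$, and let $\mathcal V$ be the Zariski closure of its image. For almost every $Y$, the point $\phi(Y)$ is a smooth point of $\mathcal V$, and the range of $d\phi_Y$ is the whole tangent space there. So $\phi(Y')=\phi(Y)$ implies

$$
\operatorname{range}d\phi_{Y'}\subseteq\operatorname{range}d\phi_Y.
$$

For almost every $Y$, there is also a $u\in\mathbb R^p$ such that $[Y\ u]$ has rank $n+1$ and satisfies (1).

Let $k$ be a column of $Y'$. Then $(ku^T+uk^T)_G$ lies in the range of $d\phi_{Y'}$. Hence, for some $Z$, the matrix $YZ^T+ZY^T+uk^T+ku^T$ vanishes on $G$. By (1), $[Z\ k]=[Y\ u]A$ with $A$ skew-symmetric. The last diagonal entry of $A$ is zero, so $k$ lies in the column space of $Y$.

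It follows that $Y'Y'^T-YY^T=YCY^T$ for a symmetric $C$. This matrix vanishes on $G$. Applying (1) to $[Y\ u]$ and $[YC\ \ 0]$ shows that it is zero. ∎

Completability is a property of the graph alone. We may therefore verify it at vectors unrelated to the data, and we choose them so that the equations split into bipartite systems.

Let $H$ be a bipartite graph with sides $U,V$. Give its vertices vectors $y_v\in\mathbb R^h$ whose coordinates are algebraically independent over $\mathbb Q$. A *flex* of $H$ is a family of vectors $z_v\in\mathbb R^h$ such that

$$
\langle y_u,z_v\rangle+\langle z_u,y_v\rangle=0\qquad\text{for all }uv\in H. \tag{6}
$$

A flex is *trivial* if, for some matrix $A$, we have $z_v=Ay_v$ on $V$ and $z_u=-A^Ty_u$ on $U$. We call $H$ *$h$-rigid* if all its flexes are trivial.

Any $h$ of the vectors $y_v$ form a basis. Also, for a matching with $h^2$ edges $uv$, the matrices $y_uy_v^T$ span $\mathbb R^{h\times h}$. Both facts follow by specializing to coordinate vectors.

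**Lemma 3.** *Let $V_1,\dots,V_m$ partition the vertices of $G$, with $(m-1)h\ge n+1$. Suppose that each bipartite graph $G[V_a,V_b]$, $a\ne b$, is $h$-rigid, and that each $G[V_a]$ contains a matching with $h^2$ edges. Then $G$ is $(n+1)$-completable.*

**Proof.** Split $\mathbb R^{mh}$ into coordinate blocks $E_1,\dots,E_m$ of dimension $h$. For $i\in V_a$, take $y_i\in E_a$, with all the free coordinates algebraically independent. The matrix $Y$ with these rows has rank $mh$.

Choose $P\in\mathbb R^{mh\times(n+1)}$ of full column rank whose range meets each $E_a$ only in zero. This is possible because $n+1+h\le mh$. We verify (1) for $YP$.

Given $\tilde Z\in\mathbb R^{p\times(n+1)}$, put $Z=\tilde ZP^T$ and

$$
R=(YP)\tilde Z^T+\tilde Z(YP)^T=YZ^T+ZY^T.
$$

Suppose that $R$ vanishes on $G$. Let $z_i^{(b)}$ be the component in $E_b$ of the $i$th row of $Z$. For $a\ne b$, the vectors $(z_i^{(b)})_{i\in V_a}$ and $(z_j^{(a)})_{j\in V_b}$ form a flex of $G[V_a,V_b]$, which must be trivial. Hence $R$ vanishes on $V_a\times V_b$, and $z_i^{(b)}$ is a linear function of $y_i$ on $V_a$.

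The rows of $Z$ lie in the range of $P$. On that range, the component in $E_a$ is a linear function of the other components. Thus $z_i^{(a)}=A_ay_i$ on $V_a$ for some matrix $A_a$, and

$$
R_{ij}=y_i^T(A_a+A_a^T)y_j\qquad\text{for } i,j\in V_a.
$$

The matching forces $A_a+A_a^T=0$, so $R=0$. ∎

The next lemma does not require independent edges.

**Lemma 4.** *Fix $\theta\in(0,1)$, and let $h\to\infty$ and $N/h^2\to\infty$. Let $H$ be a random bipartite graph with $|U|,|V|\le N$ such that:*

*(i) $\mathbb P(F\subseteq H)\le(4h/N)^{|F|}$ for every $F\subseteq U\times V$ of maximum degree at most $4h$;*

*(ii) for each fixed $c>0$, with probability $1-O(e^{-h})$, any two sets of at least $cN$ vertices on opposite sides are joined by an edge.*

*Then the probability that all degrees lie in $[2(1+\theta)h,4h]$ but $H$ is not $h$-rigid is $O(e^{-h})$.*

**Proof.** The *rank* of a set $F$ of pairs is the rank of its equations (6). Its *closure* $\overline F$ is the set of pairs whose equations follow from those of $F$. Call a vertex set a *patch* if every flex of $H$ agrees on it with some trivial flex.

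Let $\delta>0$ be a small constant, chosen at the end, and put $k=\lceil\delta N\rceil$. Assume the degree bounds and the event in (ii) with $c=\delta/2$.

*Step 1: if $F\subseteq\overline H$ has at least $4kN$ edges, then on each side its endpoints include a patch of size at least $k$.*

Repeatedly delete vertices of degree less than $2k$. This leaves a non-empty graph with minimum degree at least $2k$. It has $\nu\le2N$ vertices, at least $2k$ on each side.

Insert these vertices in uniformly random order. Let $J_v$ be the set of earlier neighbors of $v$, and let $r_v$ be the increase in rank when $v$ is inserted. The coefficients of $z_v$ show that $r_v\ge\min(h,|J_v|)$.

Suppose that $|J_v|\ge h$ and $r_v=h$. Restriction of flexes to the earlier vertices is then injective between spaces of equal dimension. So every flex $z$ of the earlier graph extends to $v$. Stack the vectors indexed by $J_v$ as the rows of $Y_J$ and $Z_J$, and let $\Pi$ project onto the orthogonal complement of the column space of $Y_J$. Extendability gives

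$$
\Pi Z_Jy_v=0.
$$

The matrix $\Pi$ and a basis of the earlier flexes have entries in the field generated by the earlier coordinates. The coordinates of $y_v$ are algebraically independent over this field. Hence $\Pi Z_J=0$ for each basis flex, and so for every earlier flex. Thus $z_j$ is a linear function of $y_j$ on $J_v$. Every flex of $H$ restricts to a flex of the earlier graph, so $J_v$ is a patch.

Now $|J_v|$ is uniform on $\{0,\dots,\deg v\}$. Therefore

$$
\mathbb P(|J_v|\ge k)\ge\tfrac12,\qquad \mathbb E(h-|J_v|)_+\le h^2/(2k).
$$

If one side contained no patch of size $k$, every vertex $v$ on the other side with $|J_v|\ge k$ would have $r_v\ge h+1$. This would give

$$
\mathbb E\sum_vr_v\ge h\nu+k-Nh^2/k>h\nu,
$$

which is impossible for a system with $h\nu$ unknowns.

*Step 2: the closure is sparse outside one patch.*

Suppose that one patch has at least $k$ vertices in $U$ and another has at least $k$ in $V$. By (ii), we can greedily find a matching of $h^2$ edges between these two vertex sets. If a flex is described by $A_1$ on the first patch and $A_2$ on the second, then $y_u^T(A_2-A_1)y_v=0$ along the matching. So $A_1=A_2$, and the union is a patch.

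Let $T$ be a largest patch with at least $k$ vertices on each side, or $T=\emptyset$ if none exists. Put $F_T=(T\cap U)\times(T\cap V)$, which is contained in $\overline H$. By Step 1 and the preceding paragraph, fewer than $4kN$ pairs of $\overline H$ have both ends outside $T$.

A vertex outside $T$ has fewer than $h$ neighbors in $T$ in the graph $\overline H$. Otherwise, a flex vanishing on $T$ would vanish at that vertex, and $T$ could be enlarged. Consequently,

$$
|\overline H\setminus F_T|\le4kN+2hN\le5\delta N^2. \tag{7}
$$

*Step 3: the patch contains every vertex.*

Let $w$ be the number of vertices outside $T$. Each has more than $h$ neighbors in $H$ outside $T$, so they span at least $hw/2$ edges. By (i), the probability that any set of size $1\le w\le N/200$ does this while the degree bounds hold is at most

$$
\sum_{1\le w\le N/200}(2eN/w)^w(2ew/N)^{hw/2}=O(e^{-h}).
$$

Suppose instead that $w>N/200$. The rank of $H$ is at most $h(|U|+|V|)-h^2$. If $T\ne\emptyset$, the complete bipartite graph $F_T$ has only trivial flexes, so its rank is $h|T|-h^2$. Whether or not $T$ is empty, there is therefore a set $F_1\subseteq H\setminus F_T$ with

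$$
|F_1|\le hw,\qquad \overline{F_T\cup F_1}=\overline H.
$$

The lower bound on degrees gives $|H\setminus F_T|\ge(1+\theta)hw$. So, besides $F_1$, the graph $H$ contains $j=\lceil\theta hN/200\rceil$ further edges in $\overline{F_T\cup F_1}\setminus F_T$. This last set is determined by $(T,F_1)$ and obeys (7).

Take a union bound over $T$, $F_1$ and these $j$ edges. By (i), the probability of this case is at most

$$
4^N\Big(1+\frac{4h}N\Big)^{N^2}\Big(\frac{5e\delta N^2}{j}\cdot\frac{4h}N\Big)^j
\le4^Ne^{4hN}\Big(\frac{4000e\delta}{\theta}\Big)^j .
$$

Choose $\delta$ so that $(4000e\delta/\theta)^{\theta/200}\le e^{-6}$. The bound is then $O(e^{-h})$. In the remaining case $w=0$, and $H$ is $h$-rigid. ∎

**Proof of Theorem 1.** *Part 1.* Put

$$
h=\lceil\log^2p\rceil,\qquad m=\lceil(n+1)/h\rceil+1,\qquad N=\lceil1.01p/m\rceil.
$$

By (A4), $d/m\to0$, $N/h^2\to\infty$, and $q(t)p/m=(2+\varepsilon+o(1))h$.

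We first fix a partition $V_1,\dots,V_m$, not depending on the data, with three properties:

- Every class has $(1+o(1))p/m$ vertices.
- Every vertex has fewer than $\log p$ neighbors in each class in the graph of $\Theta$.
- Each $V_a\cup V_b$ contains no edge of that graph after $o(N)$ vertices are removed.

A uniformly random coloring has all three with probability tending to one. The first follows from Chernoff's bound. The second fails with probability at most $pm(d/m)^{\log p}$. For the third, the probability that $V_a\cup V_b$ contains $j$ disjoint edges is at most $(2pd/m^2)^j/j!$. This is at most $2^{-j}$ for $j=\lceil4epd/m^2+\log^2p\rceil=o(N)$. It then suffices to remove the endpoints of a maximal matching.

Fix $a\ne b$, and let $U\subseteq V_a$ and $V\subseteq V_b$ be the retained vertices. Their vectors $\xi_i$ are mutually independent. We apply Lemma 4 to $H=G_t[U,V]$ with $\theta=\varepsilon/4$.

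For any $v\in V_a\cup V_b$, condition on $\xi_v$. Its number of retained neighbors on the opposite side is binomial. Except with probability $O(p^{-6})$, the norm of $\xi_v$ is such that the mean is $(2+\varepsilon+o(1))h$. By Chernoff's bound, all these numbers lie in $[2(1+\theta)h,4h]$ with probability $1-O(p^{-5})$.

Next, condition on $(\xi_u)_{u\in U}$. With probability $1-O(p^{-5})$, their Gram matrix divided by $n$ is within $O(\sqrt{\log p/n})$ of the identity in every entry. The neighborhoods of the vertices of $V$ are now independent.

For $I\subseteq U$ with $|I|\le4h$, the Gaussian vector $(g_{uv})_{u\in I}$ has covariance between $(1-\eta)$ and $(1+\eta)$ times the identity. Here $\eta=O(h\sqrt{\log p/n})$, so $\eta t^2\to0$. Comparing densities and using (2),

$$
\mathbb P(v\text{ is adjacent to all of }I)
\le\Big[\sqrt{\tfrac{1+\eta}{1-\eta}}\;q\Big(\tfrac t{\sqrt{1+\eta}}\Big)\Big]^{|I|}
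=\big[(1+o(1))q(t)\big]^{|I|}. \tag{8}
$$

The bracket is at most $4h/N$, which proves (i).

If $|I|\ge cN$, the number of neighbors of $v$ in $I$ has mean $(1+o(1))q(t)|I|\to\infty$. By (8) for pairs and Chebyshev's inequality, this number is zero with probability $o(1)$, uniformly in $I$. So the event in (ii) fails with probability at most $4^N(o(1))^{cN}\le e^{-N}$.

Thus $H$ is $h$-rigid with probability $1-O(p^{-5})$. Each removed vertex has at least $h$ retained neighbors, so $G_t[V_a,V_b]$ is also $h$-rigid. The proof of (ii), applied to two halves of $U$, gives a matching with $h^2$ edges inside $V_a$. A union bound over $a,b$ and Lemma 3 finish the proof.

*Part 2.* Take $\Theta=I$ and $Y=X^T$. By (5), $|G_t|=(1+\varepsilon/2+o(1))np$, so the observed positions include $G_t$. There are finitely many graphs on $p$ vertices. Hence $Y$ almost surely avoids the exceptional sets of Lemma 2 for all of them, including the data-dependent graph $G_t$. ∎

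To apply the same argument to $K$, we must show that multiplication by $\hat\Theta$ does not push the data into an exceptional set.

**Lemma 5.** *Assume (A1)–(A4). For every Lebesgue null set $\mathcal N\subset\mathbb R^{n\times p}$, we have $\mathbb P(\mathcal E\cap\{X\hat\Theta\in\mathcal N\})=0$.*

**Proof.** Write $\Psi=\hat\Theta^{-1}$. When $X$ has no zero column, the graphical lasso exists, is unique [18, Lemma 3], and is characterized by

$$
\Psi-\hat\Sigma=\lambda\Xi,\qquad \Xi\in\partial\|\hat\Theta\|_{1,\mathrm{off}}. \tag{9}
$$

So $\hat\Theta$ is a semialgebraic function of $X$. Outside a closed null set, it is continuously differentiable and has a locally constant sign pattern. We show that $X\mapsto X\hat\Theta$ has an invertible derivative at every such point of $\mathcal E$. The inverse function theorem and a countable cover then prove the lemma.

On $\mathcal E$, a Neumann series gives $|||\Psi-\Sigma|||_\infty=O(d\lambda)$. Let $\dot X$ be in the kernel of the derivative, and let $E$ be the corresponding derivative of $\hat\Theta$. Then $E$ is symmetric and supported on $\mathcal S$, and $\dot X=-XE\Psi$.

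The derivatives of $\hat\Sigma$ and $\Psi$ are $-\hat\Sigma E\Psi-\Psi E\hat\Sigma$ and $-\Psi E\Psi$. By (9), they agree on $\mathcal S$. Taking inner products with $E$ and substituting $\hat\Sigma=\Psi-\lambda\Xi$ gives

$$
\operatorname{tr}(E\Psi E\Psi)=2\lambda\operatorname{tr}(E\Xi E\Psi).
$$

The left side is at least $\|E\|_F^2/(4L^2)$. Since $|(E\Xi E)_{ij}|\le d\|Ee_i\|_2\|Ee_j\|_2$, the right side is at most

$$
2d\lambda\,|||\Psi|||_\infty\|E\|_F^2=o(1)\|E\|_F^2.
$$

Hence $E=0$ and $\dot X=0$. ∎

**Proof of Theorem 2.** *Part 1.* We may assume $\varepsilon\le1$. Apply Lemma 1 with $\beta=1+\varepsilon$ and $\beta_0=1+\varepsilon/2$, together with Theorem 1. With probability $1-O(p^{-2})$, the event $\mathcal E$ holds, $\hat{\mathcal S}=\mathcal S$, and the other received positions contain the $(n+1)$-completable graph $G_t$.

At those positions, $-D=K=YY^T$ with $Y=\hat\Theta X^T/\sqrt n$. By Lemma 5, on $\mathcal E$ this $Y$ almost surely avoids the exceptional sets of Lemma 2 for all graphs. So $\tilde K=K$ is the only solution in step 2. Step 3 gives $\tilde\Theta=\hat\Theta$, and the output is $\hat\Sigma$.

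*Part 2.* Almost surely, $X=Q[I_n\ C]$ with $Q$ invertible and $C\in\mathbb R^{n\times(p-n)}$. The pair $(Q,C)$ has a density, and the row space determines $C$.

Fix $Q$. The message is a semialgebraic function of $C$. Outside a null set, its positions are locally constant and its values locally form a $C^1$ map of constant rank at most $B<n(p-n)$. By the constant rank theorem, in suitable local coordinates this map ignores at least one coordinate. The map is injective on the set where a given decoder succeeds, so that set is null by Fubini's theorem. Integrating over $Q$ finishes the proof. ∎

**Proof of Theorem 3.** Replace the record $x$ by an independent copy $x'$, and use primes for quantities computed from the new sample. They are independent of $x$. Put $v=\Theta x$ and $v'=\Theta x'$.

We work on the event that $\mathcal E$ and the conclusions of Lemma 1, with $\beta_0=\beta/2$, hold for both samples, and that all coordinates of $x,x',v,v'$ are $O(\sqrt{\log p})$. Its probability tends to one.

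The two graphical lassos have the same signs. So (9) gives

$$
\big(\Psi(\hat\Theta'-\hat\Theta)\Psi'\big)_{\mathcal S}=(\hat\Sigma-\hat\Sigma')_{\mathcal S}=O(\lambda^2).
$$

The matrix of this linear system is within $O(d\lambda)$ of $\Gamma_{\mathcal S\mathcal S}$ in $|||\cdot|||_\infty$. By (A2), $\|\hat\Theta-\hat\Theta'\|_\infty=O(\lambda^2)$. The first equality in (3) then yields, entrywise,

$$
D-D'=-(vv^T-v'v'^T)/n+O(d\lambda^3). \tag{10}
$$

The thresholds $t\sqrt{D_{ii}D_{jj}/n}$ change by $O(\lambda^3)$. Rounding errors of size $\lambda^3$ are absorbed in these remainders.

Extend the formula for $f_j$ to all $(i,j)\notin\mathcal S$. By (4) and Lemma 1, it gives zero at positions that were not sent. Among these indices $j$, let

$$
J=\{j:|g'_{ij}|>t+2\gamma\},\qquad J_0=\{j:t-2\gamma<|g'_{ij}|\le t+2\gamma\}.
$$

By (5), with probability tending to one, $|J|=\beta n(1+O(t\gamma))$ and $|J_0|=O(nt\gamma)$.

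We have $|g_{ij}-g'_{ij}|\le\gamma$. So on $J$, both $D_{ij}$ and $D'_{ij}$ exceed their thresholds with the same sign, and $f_j-f'_j$ has the form (10). On $J_0$, we have $f_j-f'_j=O(\lambda^2)$. Elsewhere, both are zero. Therefore

$$
\sum_jf_jx_j=\sum_jf'_jx_j-\frac{v_i}n\sum_{j\in J}v_jx_j+\frac{v'_i}n\sum_{j\in J}v'_jx_j+O\Big(\frac{d\log^3p}{\sqrt n}\Big). \tag{11}
$$

The remainder is $O(1/\log p)$ by (A4). We bound the other terms conditionally on the primed sample.

The first is a centered Gaussian with variance at most $L\sum_jf_j'^2$. By (4) and the Gaussian tail,

$$
\sum_jf_j'^2\le\frac Cn\sum_j(|g'_{ij}|-t+\gamma)_+^2=O_{\mathbb P}\Big(\frac{pq(t)}{nt^2}\Big)=O_{\mathbb P}(t^{-2}).
$$

The sum $\sum_{j\in J}v_jx_j$ has mean $|J|$ and variance at most $(L^2+1)|J|$. The third term is a centered Gaussian with variance $O(\log^2p/n)$. Hence (11) gives

$$
-\beta^{-1}\sum_jf_jx_j=v_i+O_{\mathbb P}(1/t).
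$$

Finally, $x_i=(v_i-\sum_{j\ne i}\Theta_{ij}x_j)/\Theta_{ii}$. Replacing $\Theta$ by $D$ on $\mathcal S$ changes this by $O(d\lambda\sqrt{\log p})=o(1/t)$. Since $t^2\sim2\log(p/n)$, the result follows. ∎
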